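\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newcommand{\md}{\mathrm{d}}
\newcommand{\la}{\lambda}
\newcommand{\La}{\Lambda}
\newcommand{\eps}{\varepsilon}
\newcommand{\vp}{\varphi}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\QQ}{\mathcal{Q}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\Sph}{\mathcal{S}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\cond}[1]{$\boldsymbol{(\mathrm{C_{#1}})}$}
\newcommand{\hyp}[1]{$\boldsymbol{(\mathrm{H_{#1}})}$}
\renewcommand{\qedsymbol}{$\blacksquare$}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

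\title{Reachable set and minimal field for \textsc{1d} Schr\"odinger equations
with polynomial polarizability terms and regular controls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a Schr\"odinger equation in one angular variable $\theta$, driven by one scalar field. The potential, the dipole moment and the polarizability moments are polynomials of degree at most $p$ in $\cos\theta$. We treat the rotor models satisfying an explicit sign condition, and also arbitrary data with almost every highest moment. In both cases, the states reachable from an eigenstate, in finite time and with $C^2$ controls, are exactly the normalized entire functions of $z=\cos\theta$ bounded by $Ce^{\sigma|z|^{p/2}}$ for some $C,\sigma$. Any two of them are joined by a smooth control. We also find the threshold amplitude of the field. For a polar linear molecule with fixed magnetic quantum number and polarizability coefficient $\alpha_2>0$, the reachable states are those of exponential type, and the threshold for a state of type $\sigma$ is $2\sigma/\sqrt{\alpha_2}$.

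\begin{center}{\bf R\'esum\'e}\end{center}
\noindent
On \'etudie une \'equation de Schr\"odinger dont le potentiel et les moments sont des polyn\^omes de degr\'e au plus $p$ en $\cos\theta$. Pour les mod\`eles de rotateur v\'erifiant une condition de signe, ou pour presque tout moment d'ordre maximal, les \'etats atteignables depuis un \'etat propre par des contr\^oles $C^2$ sont exactement les fonctions enti\`eres normalis\'ees major\'ees par $Ce^{\sigma|z|^{p/2}}$. On d\'etermine aussi l'amplitude critique du champ.
\end{abstract}

\section*{Version fran\c{c}aise abr\'eg\'ee}

Une mol\'ecule lin\'eaire polaire dans un champ d'amplitude $u(t)$, polaris\'e rectilignement, a pour hamiltonien $-\Delta-\alpha_1u\cos\theta-\alpha_2u^2\cos^2\theta$, avec $\alpha_1,\alpha_2>0$. Les couplages \'etant analytiques, aucun espace de Sobolev ne convient \`a la contr\^olabilit\'e exacte. \`A nombre quantique magn\'etique fix\'e, on montre que les \'etats atteignables depuis un \'etat propre par des contr\^oles $C^2$ correspondent aux fonctions enti\`eres de $\cos\theta$ de type exponentiel. Pour un \'etat de type $\sigma$, l'infimum des amplitudes des impulsions qui y m\`enent vaut $2\sigma/\sqrt{\alpha_2}$. Sans polarisabilit\'e, seules les fonctions major\'ees par $Ce^{\sigma|z|^{1/2}}$ sont atteintes. Ce sont des cas particuliers des Th\'eor\`emes~\ref{th_set} et~\ref{th_ampl}. La preuve repose sur une r\'ecurrence entre \'el\'ements de matrice, une forme normale triangulaire et un sch\'ema de Newton \`a contr\^oles Gevrey.

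\section{Introduction}

Let $a,b\geq-1/2$, $\nu:=(a+b+1)/2$ and $\varpi(x):=(1-x)^a(1+x)^b$. We denote by $\Sph$ the unit sphere of $L^2:=L^2((-1,1),\varpi\,\md x)$, and by $(f,g):=\int_{-1}^1fg\,\varpi\,\md x$ the \emph{bilinear} pairing. The Jacobi operator $Af:=-\varpi^{-1}\partial_x\big((1-x^2)\varpi\,\partial_xf\big)$, defined as the closure of its restriction to polynomials, is self-adjoint. Its eigenfunctions are the orthonormal polynomials $e_k$, $k\geq0$, taken with positive leading coefficients, and its eigenvalues are $\La_k:=k(k+2\nu)$. We fix integers $p,q\geq1$ and study the system
\begin{equation}\label{syst}
i\partial_t\psi=\big(A+V(x)\big)\psi-\sum_{l=1}^q u(t)^l\mu_l(x)\psi,\qquad \psi(0)=\psi_0,
\end{equation}
where $V,\mu_1,\dots,\mu_q$ belong to the space $\R_p[x]$ of real polynomials of degree at most $p$. The control $u$ is real valued, and the solution at time $T$ is written $\psi(T,\psi_0,u)$.

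After the substitution $x=\cos\theta$, a multiplication by a fixed weight and a shift of the energy, $A$ becomes
\begin{itemize}
\item for $a=b=|M|$, the Hamiltonian of a linear molecule with magnetic quantum number $M$;
\item for $a=|M-K|$ and $b=|M+K|$, that of a symmetric top with quantum numbers $M,K$;
\item for $a=b=1/2$ (resp.\ $-1/2$), the Dirichlet (resp.\ Neumann) Laplacian on $(0,\pi)$.
\end{itemize}
The Dirichlet case with $q=2$ is the system of Morancey and Nersesyan~\cite{MN14}, with cosine polynomials as data.

Let $\EE_p$ be the space of restrictions to $(-1,1)$ of the entire functions $\psi$ such that
\[
\sigma(\psi):=\limsup_{|z|\to\infty}|z|^{-p/2}\log^+|\psi(z)|<\infty .
\]
It contains the eigenfunctions of $A+V$ (Lemma~\ref{lem_entire}). We write $C_0^\infty([0,T])$ for the smooth functions on $\R$ supported in $[0,T]$. We work under either of the following hypotheses.
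\begin{itemize}
\item[\hyp1] $V$ is constant, $q=p$, and $\mu_l=\alpha_lx^l+(\text{terms of degree}<l)$, with all $\alpha_l\geq0$ and $\alpha_1,\alpha_p>0$.
\item[\hyp2] $V,\mu_1,\dots,\mu_{q-1}$ are arbitrary and $\mu_q\in\QQ$. Here $\QQ\subset\R_p[x]$ is a set of full Lebesgue measure, depending on the other data, which is constructed in Section~\ref{sect_global}.
\end{itemize}
With $p=2$, Hypothesis \hyp1 covers the usual model of a polar and polarizable molecule in a linearly polarized field~\cite{Dion,KLS}. The value $p=1$ gives the dipolar approximation, and $p\geq3$ allows for hyperpolarizabilities.

\begin{theorem}\label{th_set}
Assume \hyp1 or \hyp2. For any $\psi_0\in\Sph\cap\EE_p$,
\[
\big\{\psi(T,\psi_0,u)\,;\ T>0,\ u\in C^2([0,T],\R)\big\}=\Sph\cap\EE_p .
\]
Moreover, each state of this set is reached with a control in $C_0^\infty([0,T],\R)$ for some $T>0$.
\end{theorem}

The second result says how strong the field has to be. We set
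\[
P(u):=\sum_{l=1}^qu^l\mu_l-V,\qquad r(u):=\big|\text{coefficient of $x^p$ in $P(u)$}\big|^{1/p},\qquad w_m:=2^{-m}\big((2m)!\big)^{-1/p}.
\]
If $\vp_{m,V}$, $m\geq0$, are the normalized real eigenfunctions of $A+V$, ordered by increasing eigenvalue, we define
\[
\RR(\psi):=\limsup_{m\to\infty}\big(|(\psi,\vp_{m,V})|/w_m\big)^{1/m}.
\]

\begin{theorem}\label{th_ampl}
Let $I\ni0$ be a compact interval of positive length and let $r_I:=\max_Ir$.
\begin{itemize}
\item[(i)] For arbitrary $V,\mu_1,\dots,\mu_q\in\R_p[x]$ and any $u\in C^2([0,T],I)$ with $u(0)=u(T)=0$, one has $\RR(\psi(T,\psi_0,u))\leq\max\{\RR(\psi_0),r_I\}$.
\item[(ii)] Assume \hyp1 or \hyp2. If $\psi_0,\psi_f\in\Sph$ and $\RR(\psi_0),\RR(\psi_f)<r_I$, then $\psi(T,\psi_0,u)=\psi_f$ for some $T>0$ and $u\in C_0^\infty([0,T],I)$.
\item[(iii)] Assume \hyp1. For any $k\geq0$ and $\psi_f\in\Sph\cap\EE_p$,
\[
\inf\big\{\|u\|_{L^\infty}\,;\ T>0,\ u\in C_0^\infty([0,T],\R),\ \psi(T,e_k,u)=\psi_f\big\}=\Big(\frac{p^2\sigma(\psi_f)^2}{\alpha_p}\Big)^{1/p}.
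\]
\end{itemize}
\end{theorem}

In particular, finite superpositions of eigenstates are connected exactly, in finite time, by arbitrarily weak fields. The theorems also measure what polarizability adds to the dipolar model. Consider the oriented state $Ce^{\sigma\cos\theta}$, $\sigma>0$, of a linear molecule. If $\alpha_2=0$, no $C^2$ field produces it from an eigenstate. If $\alpha_2>0$, it is produced by a smooth pulse under any amplitude bound larger than $2\sigma/\sqrt{\alpha_2}$, and by none under a smaller bound, whatever the value of $\alpha_1>0$.

We do not estimate the control time, and we do not treat the borderline case $\RR(\psi_f)=r_I$. The upper bound on the reachable set is proved only for $C^2$ controls.

\medskip
\textit{Review of previous results.} Multiplication by a polynomial is bounded on every $D(A^s)$. The compactness argument of Ball, Marsden and Slemrod~\cite{BMS} therefore excludes exact controllability of~\eqref{syst} in all these spaces. The positive results of Beauchard~\cite{B05}, Beauchard and Laurent~\cite{BL}, and Morancey and Nersesyan~\cite{MN14} avoid this obstruction through the behaviour of the moments at the boundary, which yields polynomial lower bounds on the coupling coefficients. Later results use interior singularities for the same purpose: see Boussa\"id and Duca~\cite{BD}, Buffe, Duca and Robert~\cite{BDR}, and Nersesyan~\cite{N26}, where two potentials of finite regularity are added to $1,\cos x,\sin x$. For~\eqref{syst} the coupling coefficients decay factorially, so these results do not apply.

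Approximate controllability of rotors was proved by Boscain, Caponigro, Chambrion and Sigalotti~\cite{BCCS,BCS} and by Chambrion and Pozzoli~\cite{CP}. For equations with a polarizability term, it was obtained by Morancey~\cite{M13} and by Boussa\"id, Caponigro and Chambrion~\cite{BCC14}. The latter authors later proved exact controllability in finite-dimensional projections~\cite{BCC24}, and they point out there the difficulty of describing the reachable set. The papers~\cite{MN14,BCC24} are the closest to the present one.

Several of our tools are borrowed. Working around a nonzero constant field, and the passage from approximate and local results to a global one, follow~\cite{MN14}. Lemma~\ref{lem_rec} is an off-diagonal hypervirial relation~\cite{Hir}. Section~\ref{sect_app} adapts the Lie--Galerkin method of~\cite{BCCS,BCS}, and the moment problem is solved in the manner of Fattorini and Russell~\cite{FR}. Quadratic iteration on shrinking time intervals was used for parabolic bilinear systems by Alabau-Boussouira, Cannarsa and Urbani~\cite{ACU}; we combine it with the summable losses of radius familiar from KAM theory. Gevrey controls for the Schr\"odinger equation with boundary input appear in~\cite{MRR}.

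\medskip
\textit{Structure of the article.} Section~\ref{sect_mat} bounds the matrix elements between eigenfunctions. Section~\ref{sect_prop} deduces estimates for the propagator in spaces weighted by $w_m$. In these spaces, we prove approximate controllability in Section~\ref{sect_app} and local exact controllability in Section~\ref{sect_loc}, under three spectral conditions. Section~\ref{sect_global} verifies the conditions and concludes.

\section{Eigenfunctions and matrix elements}\label{sect_mat}

Let $P\in\C_p[x]$. The matrix of $P$ in the basis $(e_k)$ is banded, so an eigenfunction $\vp$ of $A-P$ with eigenvalue $\la$ satisfies
\begin{equation}\label{band}
|\La_k-\la|\,|(\vp,e_k)|\leq C\max_{|i-k|\leq p}|(\vp,e_i)| .
\end{equation}
Its coefficients thus decay faster than any power. Each $C^n([-1,1])$ norm of $e_k$ grows polynomially in $k$, hence $\vp\in C^\infty([-1,1])$. For two eigenfunctions $f,g$ with the same eigenvalue, the Wronskian $(1-x^2)\varpi\,(fg'-f'g)$ is constant and vanishes at $x=1$, so they are proportional.

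For real $P$, the eigenvalues $\la_0(P)<\la_1(P)<\cdots$ are therefore simple, and $|\la_m-\La_m|\leq\|P\|_{L^\infty}$. Their minimal gap $\delta(P)$ is positive and continuous in $P$. The set $\OO:=\{P\in\C_p[x]\,;\ \|\Im P\|_{L^\infty}<\delta(\Re P)/8\}$ is open and simply connected. On $\OO$ the Riesz projections are holomorphic, of rank one, symmetric for $(\cdot,\cdot)$ and of norm at most $4/3$. We obtain eigenvalues $\la_m(P)$ and eigenfunctions $\vp_m(P)$, holomorphic on $\OO$, with $(\vp_j,\vp_m)=\delta_{jm}$ and $\vp_m=e_m$ at $P=0$. Locally uniformly on $\OO$,
\begin{equation}\label{spec}
\|\vp_m\|_{L^2}^2\leq2,\qquad|\la_m-\La_m|\leq C,\qquad|\la_m-\la_j|\geq C^{-1}|m^2-j^2| .
\end{equation}

\begin{lemma}\label{lem_entire}
For any $V\in\R_p[x]$ and $\psi\in L^2$, one has $\RR(\psi)<\infty$ if and only if $\psi\in\EE_p$. If $V$ is constant, then $\RR(\psi)^p=p^2\sigma(\psi)^2$ on $\EE_p$.
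\end{lemma}

\begin{proof}
Let first $V$ be constant, and suppose $\RR(\psi)<R$. Bernstein's inequality gives $|e_m(z)|\leq C(m+1)^C(2|z|+2)^m$. With $y:=(R(|z|+1))^{p/2}$, we have
\[
w_mR^m(2|z|+2)^m=\big(y^{2m}/(2m)!\big)^{1/p}\leq e^{y/p}.
\]
Hence the series $\sum(\psi,e_m)e_m$ defines an entire function bounded by $Ce^{y/p}$, and $\sigma(\psi)\leq R^{p/2}/p$.

Conversely, suppose $\sigma(\psi)<R^{p/2}/p$. For $x\in[-1,1]$ and $m\geq1$, Cauchy's inequality on the circle $(R|z-x|)^{p/2}=2m$ gives $|\psi^{(m)}(x)|/m!\leq CR^m(e/2m)^{2m/p}$. By interpolation at the Chebyshev nodes, $\psi$ is within $2^{1-m}\|\psi^{(m)}\|_{L^\infty}/m!$ of a polynomial of degree $<m$. Thus $|(\psi,e_m)|\leq CmR^mw_m$, and $\RR(\psi)\leq R$.

For general $V$, let $s_n:=\sup_{|k-m|\geq n}|(\vp_{m,V},e_k)|$. By~\eqref{band}, $s_n\leq Cn^{-2}s_{n-p}$ for large $n$, so $s_n\leq C^{n+1}(n!)^{-2/p}$. Since $k!\,(m-k)!\geq2^{-m}m!$ for $k\leq m$, the orthogonal matrix with entries $(\vp_{m,V},e_k)$ and its transpose both preserve the class of sequences bounded by $C^{m+1}(m!)^{-2/p}$ for some $C$. Finiteness of $\RR(\psi)$ is therefore independent of $V$.
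\end{proof}

We now fix $m>j\geq0$ and $P\in\OO$. Write $P(\cos\theta)=\sum_{|l|\leq p}\hat P_le^{il\theta}$, and let $T_k(\cos\theta)=\cos k\theta$ be the Chebyshev polynomials. We put
\[
M_k:=(T_k\vp_j,\vp_m),\qquad n:=m-j,\qquad N:=m+j+2\nu,\qquad d_k^0:=(n^2-k^2)(N^2-k^2).
\]
Note that $M_0=0$, $|M_k|\leq2$ and $N\geq n$.

\begin{lemma}\label{lem_rec}
For any $k\geq1$,
\begin{equation}\label{rec}
d_kM_k=\sum_{|l|\leq p}2k(2k+l)\hat P_l\,M_{|k+l|}+\sum_{0\leq i<k}c_{ki}M_i ,
\end{equation}
where $d_k:=(\la_m-\la_j)^2-2k^2(\la_m+\la_j+2\nu^2)+k^4$, and the numbers $c_{ki}$ depend only on $a,b,k,i$ and satisfy $|c_{ki}|\leq Ck^2(k-i)$. Moreover, $d_k=d_k^0$ if $P=0$, and $|d_k-d_k^0|\leq CnN$ for $k\leq n$, locally uniformly in $P$.
\end{lemma}

\begin{proof}
Conjugation by $(\sin\frac\theta2)^{a+1/2}(\cos\frac\theta2)^{b+1/2}$ turns $H:=A+\nu^2-P$ into $-\partial_\theta^2+W$, where (see~\cite[\S4.24]{Sz})
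\[
W=W_0-P,\qquad W_0:=\frac{a^2-1/4}{2(1-x)}+\frac{b^2-1/4}{2(1+x)} .
\]
With primes denoting $\partial_\theta$, a direct computation gives, for multiplication by any smooth $f$, the identity of differential operators
\[
[H,[H,f]]+2(Hf''+f''H)+f''''=4Wf''+2W'f' .
\]
We take $f=T_k$, apply this identity to $\vp_j$ and pair with $\vp_m$. As $H$ preserves $C^\infty([-1,1])$ and is symmetric there, the left side yields $d_kM_k$. On the right side, $-P$ contributes $\sum_l2k(2k+l)\hat P_lT_{|k+l|}$, and $W_0$ contributes the polynomial
\[
(a^2-\tfrac14)\big(2(1+x)\partial_x^2+\partial_x\big)T_k+(b^2-\tfrac14)\big(2(1-x)\partial_x^2-\partial_x\big)T_k=:\sum_{i<k}c_{ki}T_i .
\]
The coefficients of $T_i$ in $\partial_xT_k$ and $\partial_x^2T_k$ are bounded by $2k$ and $k(k^2-i^2)$, which gives the bound on $c_{ki}$. The assertions on $d_k$ follow from~\eqref{spec}, since $\La_m-\La_j=nN$ and $2(\La_m+\La_j+2\nu^2)=n^2+N^2$.
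\end{proof}

The next estimate is the main one. Both the rate $r^{m-j}$ and the exact power $m^2$ will be used. We set $\gamma:=(p+1)/(p+2)$.

\begin{proposition}\label{prop_upper}
Let $P$ and $r$ range over compact subsets of $\OO$ and $(0,\infty)$, with $|\hat P_p|\leq(r/2)^p$. There is $C$ such that, for all $m>j$ and $0\leq k\leq p$,
\[
|(T_k\vp_j,\vp_m)|\leq Cm^2\,e^{C(m-j)^\gamma}\,r^{m-j}\,\frac{w_m}{w_j}.
\]
\end{proposition}

Since $2^p\hat P_p$ is the coefficient of $x^p$ in $P$, the hypothesis for $P=P(u)$ reads $r(u)\leq r$.

\begin{proof}
If $n\leq p$, then $m^2w_m/w_j\geq2^{-p-2}$ and there is nothing to prove. Let $n>p$ and $\eps:=n^{-1/(p+2)}$. For $1\leq k<n$, define
\[
\Delta_k:=(n-k)(N-k),\qquad\beta_k:=\frac{2k(2k+p)}{d_k^0},\qquad t_k:=\min\Big\{1,\frac r2e^\eps\beta_k^{1/p}\Big\}.
\]
Set $t_k:=1$ for $k\geq n$, and $\Pi_k:=\prod_{i\geq k}t_i$. The sequences $\beta_k$, $t_k$ and $\Pi_k$ are nondecreasing, $\beta_k\leq C/\Delta_k$, and $\Pi_{k+l}\leq t_k^{-l}\Pi_k$ for $l\geq0$. We estimate the finite number $\mathsf M:=\sup_{k\geq1}|M_k|/\Pi_k$ by a maximum principle.

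Let $k<n$ be such that $t_k\leq1/2$, and divide~\eqref{rec} by $d_k^0\Pi_k$.
\begin{itemize}
\item The term $l=p$ is at most $\beta_k(r/2)^pt_k^{-p}\,\mathsf M=e^{-p\eps}\mathsf M$.
\item For $l<p$ we have $|k+l|\leq k+p-1$, so these terms are at most $C\beta_kt_k^{1-p}\mathsf M\leq Ct_k\mathsf M$.
\item The last sum is at most $C\beta_k\sum_{i<k}(k-i)2^{i-k}\,\mathsf M\leq C\beta_k\mathsf M$.
\end{itemize}
Also $|d_k/d_k^0-1|\leq C/\Delta_k$. Altogether,
\[
|M_k|/\Pi_k\leq\big(e^{-\eps}+C\Delta_k^{-1/p}\big)\mathsf M .
\]
Let $L:=(C_1/\eps)^p$ with $C_1$ large. When $\Delta_k\geq L$, we have $t_k\leq1/2$ and the factor in front of $\mathsf M$ is less than $1$. These indices are finitely many, so they can be removed from the supremum defining $\mathsf M$. For $k\geq n$, we have $|M_k|/\Pi_k\leq2$. The remaining indices satisfy $n-k\leq N-k<L$, hence
\[
\beta_k\geq\frac{4k^2}{L(2k+L)^2}\geq L^{-3},\qquad\Pi_k^{-1}\leq t_k^{-L}\leq(CL^3)^L .
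\]
It follows that $\mathsf M\leq e^{C\eps^{-p-1}}=e^{Cn^\gamma}$.

For $1\leq k\leq p$, we have $\Pi_k\leq\Pi_p\leq(re^\eps/2)^{n-p}\prod_{i=p}^{n-1}\beta_i^{1/p}$. Moreover,
\begin{equation}\label{prod}
1\leq\prod_{i=1}^{n-1}\frac{4i^2}{n^2-i^2}=4^{n-1}\binom{2n-1}{n}^{-1}\leq n,\qquad
\prod_{i=1}^{n-1}(N^2-i^2)\geq\frac{(2m-1)!}{(m+j)\,(2j)!}.
\end{equation}
The factors $1+p/(2i)$ contribute at most $Cn^{p/2}$, and omitting the indices $i<p$ costs at most $(nN)^{2p-2}$. Thus $\prod_{i=p}^{n-1}\beta_i\leq Cn^Cm^{2p}(2j)!/(2m)!$. As $\eps n=n^\gamma$, the result follows.
\end{proof}

\section{Propagation in weighted spaces}\label{sect_prop}

From now on, $\la_m(u)$ and $\vp_m(u)$ refer to $P=P(u)$, and $\la(u)$, $\La$ are the diagonal matrices with entries $\la_m(u)$, $\La_m$. Let
\[
B_{mj}(u):=\big(\partial_uP(u)\,\vp_j(u),\vp_m(u)\big),\qquad K_{mj}(u):=\big(\partial_u\vp_j(u),\vp_m(u)\big).
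\]
Then $K_{jj}=0$ and $K_{mj}=B_{mj}/(\la_m-\la_j)$ for $m\neq j$. We represent the state by its coordinates $g_m(t):=(\psi(t),\vp_m(u(t)))$, so that~\eqref{syst} becomes
\begin{equation}\label{adiab}
i\dot g=\big(\la(u)-i\dot uK(u)\big)g .
\end{equation}
The \emph{propagator} of a control on $[0,T]$ is the map $g(0)\mapsto g(T)$. For $R>0$, let $X_R\subset\ell^2$ be the Banach space with norm
\[
\|g\|_{X_R}:=\sum_{m\geq0}\frac{|g_m|}{w_mR^m}.
\]
Real diagonal matrices generate strongly continuous groups of isometries of $X_R$. The norm of a matrix $Z$ in $\LL(X_R)$ is the supremum of the column sums of its \emph{weighted entries} $|Z_{mj}|R^{j-m}w_j/w_m$. A locally bounded family in $\LL(X_R)$ with holomorphic entries is holomorphic. For $\eps\in(0,1]$, the symbol $E_\eps$ stands for a quantity $\exp(C\eps^{-C})$, where $C$ may change from line to line.

The operator $K$ loses one power of $m$ in $X_R$. The following change of unknown removes this loss.

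\begin{lemma}\label{lem_nf}
Let $\UU_R:=\{u\in\C\,;\ P(u)\in\OO,\ r(u)<R\}$. There are matrices $G(u,z)$ and $Q(u,z,z')$, independent of $R$, such that $G$, $G^{-1}$ and $Q$ are holomorphic with values in $\LL(X_R)$ for $u\in\UU_R$ and $z,z'\in\C$. They satisfy $G(u,0)=\Id$ and $Q(u,0,0)=\la(u)-\La$, and the substitution $g=G(u,\dot u)h$ transforms~\eqref{adiab} into
\begin{equation}\label{nf}
i\dot h=\La h+Q(u,\dot u,\ddot u)h .
\end{equation}
If $u_*\in\R$, $r(u_*)>0$ and $R=r(u_*)e^\eps$, then $\|Q\|_{\LL(X_R)}\leq C$ on a polydisc of centre $(u_*,0,0)$ and radius $1/E_\eps$, with $C$ independent of $\eps\in(0,1]$.
\end{lemma}

\begin{proof}
Write $K=K^-+K^+$, where $K^-$ contains the entries with $m>j$. The entries of $K^+$ are bounded and $w_j/w_m\leq w_{j-m}$ for $m<j$, so $\|K^+\|_{\LL(X_R)}\leq C\sum_nw_nR^n<\infty$. If $r(u)\leq Re^{-\eps}$, Proposition~\ref{prop_upper} and~\eqref{spec} show that the weighted entries of $K^-$ are at most $m\,\kappa_{m-j}$, where
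\[
\kappa_n:=Ce^{Cn^\gamma-\eps n},\qquad\sum_{n\geq1}\kappa_n\leq E_\eps .
\]
The constants are locally uniform in $u$ and $R$.

Let $G$ be the lower triangular matrix with unit diagonal such that $(\La-izK^-)G=G\La$. Its entries and those of its inverse are determined, for $m>j$, by
\[
(\La_m-\La_j)G_{mj}=iz\sum_{j\leq l<m}K_{ml}G_{lj},\qquad(\La_m-\La_j)(G^{-1})_{mj}=-iz\sum_{j<l\leq m}(G^{-1})_{ml}K_{lj}.
\]
We have $\La_m-\La_j\geq m(m-j)$. By induction, the weighted entries of $G^{\pm1}$ are at most $\chi_{m-j}$, where $\chi_0=1$ and $n\chi_n=|z|\sum_{l<n}\kappa_{n-l}\chi_l$. The generating function of $(\chi_n)$ is $\exp(|z|\sum\kappa_n\zeta^n/n)$. Hence $\|G^{\pm1}\|_{\LL(X_R)}\leq\exp(|z|E_\eps)$, and~\eqref{nf} holds with
\[
Q:=G^{-1}\big(\la(u)-\La-izK^+\big)G-iG^{-1}\big(z\,\partial_uG+z'\partial_zG\big).
\]
For the last assertion, note that $r(u)\leq Re^{-\eps/2}$ if $|u-u_*|\leq\eps/C$. Thus $\|G^{\pm1}\|\leq e$ for $|u-u_*|,|z|\leq2\eta$, with $\eta$ of the form $1/E_\eps$. By Cauchy's inequality, $Q$ is bounded by a constant for $|u-u_*|,|z|,|z'|\leq\eta$.
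\end{proof}

\begin{proposition}\label{prop_inv}
If $u\in C^2([0,T],\R)$ and $R>\max_tr(u(t))$, the propagator of $u$ is bounded on $X_R$.
\end{proposition}

\begin{proof}
Equation~\eqref{nf} is a bounded perturbation of an isometric group, so it is well posed in $X_R$. Its solutions are $C^1$ in $X_{R'}$ for $R'>R$. Therefore $\sum_m(Gh)_m\vp_m(u)$ is a strong solution of~\eqref{syst}, and we conclude by uniqueness.
\end{proof}

Smaller values of $R$ require Gevrey regularity in time. For a smooth function $f$ with values in a Banach space, set
\[
[f]_\rho(t):=\sum_{k\geq0}\frac{\rho^{2k}}{(2k)!}\|f^{(k)}(t)\| .
\]
This quantity is submultiplicative, because $\binom kl\leq\binom{2k}{2l}$. Suppose that $\|Q\|\leq C$ on the polydisc of centre $(u_0,0,0)$ and radius $\eta$. Expanding $Q$ in a power series, we get, at any given time,
\begin{equation}\label{comp}
[u-u_0]_\rho,\ [\dot u]_\rho,\ [\ddot u]_\rho\leq\eta/2\quad\Longrightarrow\quad[Q(u,\dot u,\ddot u)]_\rho\leq8C .
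\end{equation}

\begin{lemma}\label{lem_gev}
Let $u\in C^\infty(\R,\UU_R)$ be constant on $(-\infty,0]$ and on $[T,\infty)$. Assume that $[Q(u,\dot u,\ddot u)]_\rho\leq M$ at all times, in the norm of $\LL(X_R)$. Then the solutions of~\eqref{nf} satisfy
\[
\|h(T)\|_{X_{Re^{-\rho}}}\leq Ce^{MT}\|h(0)\|_{X_{Re^{-\rho}}},
\]
where $C$ depends only on $u(0)$, $u(T)$ and an upper bound for $\rho$.
\end{lemma}

\begin{proof}
By density we may take $h(0)$ finitely supported, so that $h$ is smooth for $t\leq0$. Taking difference quotients in Duhamel's formula, we see by induction that $h\in C^\infty(\R,X_R)$ and that $h^{(k)}$ is a mild solution of $i\partial_th^{(k)}=\La h^{(k)}+\partial_t^k(Qh)$. Hence $\|h^{(k)}(t)\|\leq\|h^{(k)}(0)\|+\int_0^t\|\partial_t^k(Qh)\|$. Gronwall's lemma, applied to the partial sums of $[h]_\rho$, gives $[h]_\rho(T)\leq e^{MT}[h]_\rho(0)$.

At $t=0$ and $t=T$, we have $h^{(k)}=(-i\la(u))^kh$, so that
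\[
[h]_\rho=\sum_m\cosh\big(\rho|\la_m(u)|^{1/2}\big)\frac{|h_m|}{w_mR^m}.
\]
This is equivalent to the norm of $X_{Re^{-\rho}}$, because $|\la_m|^{1/2}=m+O(1)$.
\end{proof}

We fix a function $\phi\geq0$ of Gevrey class $3/2$, compactly supported in $(0,1)$, with integral $1$.

\begin{proposition}\label{prop_ramp}
Let $u_*\in\R$ and $R>0$. For large $T$, the propagator of the control $u(t):=u_*\int_0^{t/T}\phi$ on $[0,T]$ is bounded on $X_R$.
\end{proposition}

\begin{proof}
Choose $\rho>0$ with $Re^\rho>r$ on the segment between $0$ and $u_*$. Then $Q$ is bounded in $\LL(X_{Re^\rho})$ on the polydiscs of some fixed radius centred at $(u_0,0,0)$, for $u_0$ in this segment. At time $t$, with $u_0=u(t)$, the three quantities on the left of~\eqref{comp} are $O(1/T)$, uniformly in $t$. Lemma~\ref{lem_gev} applies.
\end{proof}

Until the end of Section~\ref{sect_loc}, we fix $u_*\in\R$ with $r_*:=r(u_*)>0$, and we write $\la_m$, $B_{mj}$ for the values at $u_*$. Let
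\[
Y_\rho:=X_{r_*e^{-\rho}},\qquad|v|_\rho:=\sup_{t\in\R}\ \max_{i=0,1,2}\,[v^{(i)}]_\rho(t).
\]
For $v\in C_0^\infty([0,\tau],\R)$, we write the propagator of $u_*+v$ on $[0,\tau]$ as $e^{-i\tau\la}S(v)$. We also define the matrix
\[
Z(v)_{mj}:=iB_{mj}\int_0^\tau v(t)e^{i(\la_m-\la_j)t}\,\md t .
\]

\begin{proposition}\label{prop_taylor}
Let $\rho_0>0$. There is $E_\eps$ such that, if $0\leq\rho\leq\rho_0$, $0<\eps,\tau\leq1$ and $E_\eps|v|_{\rho+\eps}\leq1$, then
\[
\|S(v)-\Id\|_{\LL(Y_\rho)}\leq E_\eps|v|_{\rho+\eps},\qquad\|S(v)-\Id-Z(v)\|_{\LL(Y_\rho)}\leq\big(E_\eps|v|_{\rho+\eps}\big)^2 .
\]
\end{proposition}

\begin{proof}
Let $R=r_*e^\eps$, and let $\eta$ be the radius of the polydisc in Lemma~\ref{lem_nf}. For complex $\zeta$ with $|\zeta|\,|v|_{\rho+\eps}\leq\eta/2$, equation~\eqref{nf} defines a matrix $S(\zeta v)$ whose entries are holomorphic in $\zeta$. By~\eqref{comp} and Lemma~\ref{lem_gev}, used with $\rho+\eps$ in place of $\rho$, its norm in $\LL(Y_\rho)$ is bounded by a constant. Duhamel's formula for~\eqref{syst} in $L^2$, with $\zeta$ real, shows that its derivative at $\zeta=0$ is $Z(v)$. Both bounds now follow from Cauchy's inequalities.
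\end{proof}

\section{Approximate controllability towards the ground state}\label{sect_app}

Let $\mathbf e_0,\mathbf e_1,\dots$ be the canonical basis of the sequence space, and let $\PP g:=g-g_0\mathbf e_0$. We consider the following conditions on the level $u_*$.
\begin{itemize}
\item[\cond1] $B_{m+1,m}\neq0$ for all $m\geq0$.
\item[\cond2] $\la_k-\la_j\neq\la_{m+1}-\la_m$ whenever $k>j$, $k>m$ and $(k,j)\neq(m+1,m)$.
\end{itemize}

\begin{theorem}\label{th_app}
Assume \cond1 and \cond2. For any $\rho,\eta,\delta>0$ and $g(0)\in Y_\rho$, there are $T>0$ and $v\in C_0^\infty([0,T],[-\eta,\eta])$ such that the control $u_*+v$ gives $\|\PP g(T)\|_{Y_\rho}<\delta$.
\end{theorem}

\begin{proof}
Consider the propagators of such controls which are bounded on $Y_\rho$, and let $\GG$ be their closure for the strong operator topology of $\LL(Y_\rho)$. Composition is separately continuous, so $\GG$ is a semigroup. By recurrence on finite-dimensional tori, it contains $e^{it\la}$ for every $t\in\R$. Let
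\[
\mathfrak g:=\{Z\in\LL(Y_\rho)\,;\ e^{sZ}\in\GG\text{ for all }s\in\R\}.
\]
By the product and commutator formulas for bounded operators, $\mathfrak g$ is a real Lie algebra. It is invariant under conjugation by $e^{it\la}$ and closed under strong limits of bounded sequences. If $v=\phi(\cdot/\tau)$ with $\tau\leq1$, then $|v|_{\rho+1}<\infty$, and Proposition~\ref{prop_taylor} shows that $S(sv/n)^n\to e^{sZ(v)}$ in norm. Thus $Z(v)\in\mathfrak g$.

We claim that $\mathfrak g$ contains $\mathfrak{su}(m+1)$, acting on $\mathbf e_0,\dots,\mathbf e_m$ and extended by zero, for every $m$. This is trivial for $m=0$. Assume it for some $m$, let $\omega:=\la_{m+1}-\la_m$, and take $\tau$ so small that $\int ve^{i\omega t}\md t\neq0$. For any $\vartheta\in\R$, the strong limit
\[
Z_\vartheta:=\lim_{L\to\infty}\frac2L\int_0^L\cos(\omega t+\vartheta)\,e^{it\la}Z(v)e^{-it\la}\,\md t
\]
exists, by dominated convergence in each column, and belongs to $\mathfrak g$. Its $(k,j)$ entry is $e^{\mp i\vartheta}Z(v)_{kj}$ if $\la_k-\la_j=\pm\omega$, and zero otherwise.

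By \cond2, $Z_\vartheta$ is the sum of an element of $\mathfrak{su}(m+1)$ and of a skew-Hermitian matrix supported on the entries $(m+1,m)$ and $(m,m+1)$. By \cond1 the $(m+1,m)$ entry is nonzero, and its argument can be chosen freely. These matrices and $\mathfrak{su}(m+1)$ generate $\mathfrak{su}(m+2)$, which proves the claim.

Now choose $m\geq1$ with $\|\sum_{k>m}g_k(0)\mathbf e_k\|_{Y_\rho}<\delta$. Some element of $SU(m+1)$, extended by the identity, sends $\sum_{k\leq m}g_k(0)\mathbf e_k$ to a multiple of $\mathbf e_0$. It belongs to $\GG$, and the theorem follows.
\end{proof}

\section{Local exact controllability around the ground state}\label{sect_loc}

The third condition asks that Proposition~\ref{prop_upper} be sharp for the couplings to the ground state.
\begin{itemize}
\item[\cond3] $r_*>0$, and there are $C>0$ and $\gamma'\in(0,1)$ such that $|B_{m0}|\geq e^{-Cm^{\gamma'}}r_*^mw_m$ for all $m\geq1$.
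\end{itemize}

\begin{theorem}\label{th_loc}
Assume \cond3, and let $\rho,\eta,T>0$. There is $\delta>0$ with the following property. If $\|g(0)\|_{\ell^2}=1$ and $\|\PP g(0)\|_{Y_\rho}<\delta$, then some control $u_*+v$, with $v\in C_0^\infty([0,T],[-\eta,\eta])$, gives $\PP g(T)=0$.
\end{theorem}

\begin{proof}
\textit{First step: a biorthogonal family.} Let $\omega_{\pm m}:=\pm(\la_m-\la_0)$ for $m\geq0$. By~\eqref{spec}, $|\omega_j-\omega_m|\geq(j-m)^2/C$ for all $j,m\in\Z$. The function $\Phi(\xi):=\int\phi(t)e^{i\xi t}\md t$ satisfies $|\Phi(\xi)|\leq Ce^{-|\xi|^{2/3}/C}$ on $\R$. For $m\geq1$ and $\eps\in(0,1]$, set
\[
\Theta_m(\xi):=\Phi\big(\eps(\xi-\omega_m)\big)\prod_{j\in\Z,\ j\neq m}\Big(1-\frac{\xi-\omega_m}{\omega_j-\omega_m}\Big).
\]
The product is entire and bounded by $\prod_{k\geq1}(1+C|\xi-\omega_m|/k^2)^2\leq e^{C|\xi-\omega_m|^{1/2}}$. By the Paley--Wiener theorem, $\Theta_m(\xi)=\int\vartheta_m(t)e^{i\xi t}\md t$ with $\vartheta_m\in C_0^\infty([0,\eps],\C)$. Also $\Theta_m(\omega_j)=\delta_{mj}$. Since $|\xi|^{1/2}\leq m+C+|\xi-\omega_m|^{1/2}$, we obtain, for $0\leq\rho'\leq\rho$,
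\begin{equation}\label{biorth}
\begin{aligned}
|\vartheta_m|_{\rho'}&\leq\int_\R(1+\xi^2)e^{\rho'|\xi|^{1/2}}|\Theta_m(\xi)|\,\md\xi\\
&\leq Cm^4e^{\rho'm}\int_\R e^{C|\xi|^{1/2}-|\eps\xi|^{2/3}/C}\md\xi\leq E_\eps m^4e^{\rho'm}.
\end{aligned}
\end{equation}

\textit{Second step: one correction.} Let $0\leq\rho'\leq\rho-2\eps$, $\|g\|_{\ell^2}=1$ and $D:=\|\PP g\|_{Y_{\rho'+2\eps}}$. We show that, for a suitable $E_\eps$ and whenever $E_\eps D\leq1$, there is $v\in C_0^\infty([0,\eps],\R)$ such that
\begin{equation}\label{step}
|v|_{\rho'+\eps}\leq E_\eps D,\qquad\|\PP S(v)g\|_{Y_{\rho'}}\leq E_\eps D^2 .
\end{equation}
As $\|\PP g\|_{\ell^2}\leq CD$, we may assume $|g_0|\geq1/2$. Define
\[
v:=2\Re\sum_{m\geq1}\frac{ig_m}{g_0B_{m0}}\,\vartheta_m .
\]
The first bound in~\eqref{step} follows from \cond3 and~\eqref{biorth}, because $m^4e^{Cm^{\gamma'}-\eps m}\leq E_\eps$. By biorthogonality, $\PP\big(g+g_0Z(v)\mathbf e_0\big)=0$. Hence
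\[
\PP S(v)g=g_0\,\PP\big(S(v)-\Id-Z(v)\big)\mathbf e_0+\PP\big(S(v)-\Id\big)\PP g ,
\]
and Proposition~\ref{prop_taylor} gives the second bound.

\textit{Third step: iteration.} Let $\eps_n:=n^{-2}\min\{1,T/2,\rho/8\}$, $\rho_1:=\rho$ and $\rho_{n+1}:=\rho_n-2\eps_n$. Then $T':=\sum\eps_n\leq T$ and $\rho_n\geq\rho/2$. We apply the second step on consecutive intervals of lengths $\eps_n$, with $\rho'=\rho_{n+1}$. Let $v_n$ be the $n$th control, and let $D_n$ be the norm of $\PP g$ in $Y_{\rho_n}$ at the beginning of the $n$th interval. The free evolution is isometric, so $D_{n+1}\leq E_{\eps_n}D_n^2$ as long as $E_{\eps_n}D_n\leq1$.

The numbers $\ell_n:=\log E_{\eps_n}$ grow polynomially. For $L>0$, take $\delta:=\exp(-L-\sum_{n\geq1}2^{1-n}\ell_n)$. From $2^{-n}\log D_{n+1}\leq2^{1-n}\log D_n+2^{-n}\ell_n$, we get by induction
\[
|v_n|_{\rho/2}\leq E_{\eps_n}D_n\leq e^{-2^{n-1}L},\qquad n\geq1 .
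\]
The construction therefore never stops. For large $L$, the concatenation $v$ of the $v_n$ is bounded by $\eta$. All its derivatives tend to zero at $T'$, so its extension by zero is smooth. Since $D_n\to0$ and the solution is continuous in $L^2$, we have $\PP g(T')=0$, and then $\PP g(T)=0$.
\end{proof}

\section{Global exact controllability}\label{sect_global}

\begin{theorem}\label{th_partial}
Assume that \cond1--\cond3 hold for a dense set of levels $u_*\in\R$. Then the conclusion of Theorem~\ref{th_ampl}(ii) holds.
\end{theorem}

\begin{proof}
Choose such a level in the interior of $I$, and $\rho>0$, so that $\RR(\psi_0),\RR(\psi_f)<r_*e^{-\rho}$. The coordinates of $\psi_0$ at the level $0$ belong to $Y_\rho$. By Proposition~\ref{prop_ramp}, we can bring the field to $u_*$ and obtain coordinates which are still in $Y_\rho$. Theorems~\ref{th_app} and~\ref{th_loc}, with $\eta$ smaller than the distance from $u_*$ to $\partial I$, then lead to a multiple of $\vp_0(u_*)$.

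The same holds for $\overline{\psi_f}$. If $\psi(t)$ is a solution with control $u(t)$, then $\overline{\psi(T-t)}$ is a solution with control $u(T-t)$. Joining the first control to the reverse of the second, we steer $\psi_0$ to $\psi_f$ up to a phase, with a control in $C_0^\infty([0,T],I)$.

To correct the phase, take an eigenfunction $\vp_{k,V}$ with nonzero eigenvalue. As $\RR(\vp_{k,V})=0$, we can go from $\psi_0$ to $\vp_{k,V}$ and from $\vp_{k,V}$ to $\psi_f$, up to phases. Between these two transfers we keep $u=0$ for a suitable time.
\end{proof}

It remains to verify the conditions. The lower bound \cond3 will be proved at zero field and then transported by analyticity. This is the purpose of the next two lemmas.

\begin{lemma}\label{lem_lower}
Let $P=\sum_{l=1}^ps^l\alpha_lx^l\in\OO$ and $m\geq1$. The functions $y_k:=s^{k-m}(T_k\vp_0,\vp_m)$, $k\geq1$, are holomorphic in $(s,\alpha)$, including at $s=0$. At $s=0$, the following holds.
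\begin{itemize}
\item[(a)] Replacing each $\alpha_l$ by $\omega^l\alpha_l$, with $|\omega|=1$, multiplies $y_k$ by $\omega^{m-k}$.
\item[(b)] If all $\alpha_l\geq0$ and $\alpha_1,\alpha_p>0$, then all $y_k\geq0$, and $y_k\geq C^{-1}m^{-C}\alpha_p^{m/p}w_m$ for $k\leq\min\{p,m\}$, with $C$ independent of $m$.
\end{itemize}
\end{lemma}

\begin{proof}
Holomorphy is clear for $k\geq m$. At $s=0$, we have $y_k=0$ for $k>m$, and $y_m=(T_me_0,e_m)\geq1/C$, because the leading coefficient of $e_m$ is $O(2^m)$, see~\cite[\S\S4.21, 4.3]{Sz}.

For $1\leq k<m$, we multiply~\eqref{rec}, with $j=0$, by $s^{k-m}$. We have $\hat P_0=O(s)$ and $\hat P_{\pm l}=s^l(2^{-l}\alpha_l+O(s))$ for $l\geq1$. Moreover $|l|+k-|k+l|\geq0$, with equality only for $l\geq0$. We thus obtain a linear system for $y_1,\dots,y_{m-1}$ with holomorphic coefficients, which at $s=0$ reads
\[
d_k^0\,y_k=\sum_{l=1}^p2k(2k+l)2^{-l}\alpha_l\,y_{k+l},\qquad1\leq k<m .
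\]
It is triangular with $d_k^0>0$. This proves holomorphy, (a), and the nonnegativity in (b).

Let $\beta_k$ be as in the proof of Proposition~\ref{prop_upper}, with $n=m$ and $N=m+2\nu$. In case (b), we have $y_k\geq2^{-p}\alpha_p\beta_k\,y_{k+p}$ and $y_k\geq C^{-1}m^{-4}y_{k+1}$ for $k<m$. We go from $k\leq p$ to $m$ by steps of length $p$, followed by fewer than $p$ steps of length $1$. The sequence $\beta_i$ is increasing and lies between $C^{-1}m^{-4}$ and $C$. Therefore
\[
y_k\geq C^{-1}m^{-C}\,2^{-m}\alpha_p^{m/p}\prod_{i=1}^{m-1}\beta_i^{1/p}.
\]
Finally, $\prod_{i=1}^{m-1}(N^2-i^2)=\Gamma(2m+2\nu)/(N\,\Gamma(2\nu+1))$. With the first inequality of~\eqref{prod}, this gives $\prod_{i=1}^{m-1}\beta_i\geq C^{-1}m^{-C}/(2m)!$.
\end{proof}

\begin{lemma}\label{lem_cartan}
Let $\Omega\subset\C^n$ be a connected open set, $z_0\in\Omega$ and $\gamma<\gamma'<1$. Let $f_m$ be holomorphic functions on $\Omega$. Assume that $|f_m|\leq e^{C_Fm^\gamma}$ on each compact set $F\subset\Omega$, and that $|f_m(z_0)|\geq e^{-Cm^\gamma}$ for large $m$. Then, for almost every $y\in\Omega\cap\R^n$, one has $|f_m(y)|\geq e^{-m^{\gamma'}}$ for all large $m$.
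\end{lemma}

\begin{proof}
Let $\mathsf B$ be a closed real ball such that the concentric closed complex ball, twenty times larger, lies in $\Omega$. Since $\mathsf B$ is not pluripolar, the two-constants theorem~\cite{Kl} gives $\kappa\in(0,1)$ and a compact set $F\subset\Omega$ such that $|f(z_0)|\leq(\max_{\mathsf B}|f|)^\kappa(\max_F|f|)^{1-\kappa}$ for every holomorphic $f$. Hence $|f_m(y_m)|\geq e^{-Cm^\gamma}$ at some $y_m\in\mathsf B$.

We recall Cartan's estimate~\cite[Lecture 11]{Le}. If $f$ is holomorphic near the disc $|z|\leq2e\ell$ and satisfies $|f|\leq e^L|f(0)|$ there, then for $0<\eta<1$ one has $|f|\geq|f(0)|(\eta/C)^{CL}$ in $|z|\leq\ell$, outside discs whose radii sum to at most $\eta\ell$. Here $C$ is absolute.

We apply it on each real line through $y_m$, with $\ell$ the diameter of $\mathsf B$ and $\eta=m^{-2}$. Integrating in polar coordinates, we find $|f_m|\geq e^{-Cm^\gamma\log m}$ on $\mathsf B$, outside a set of measure $O(m^{-2})$. The Borel--Cantelli lemma concludes.
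\end{proof}

\begin{proof}[Proof of Theorems~\ref{th_set} and~\ref{th_ampl}]
Conditions \cond1--\cond3 do not depend on the constant term (in $x$) of $P(u)$. We drop this term in the first two steps.

\medskip
\textit{First step: under \hyp1, almost every level satisfies the conditions.} At $u=0$, we have $B_{m+1,m}=\alpha_1(xe_m,e_{m+1})\neq0$. Condition \cond2 also holds there, since the gaps $\La_{m+1}-\La_m$ are positive and strictly increasing. By analyticity, \cond1 and \cond2 hold outside a countable set of levels.

We can write $P(u)=\sum_lu^l\alpha_l(u)x^l$, with polynomials $\alpha_l(u)$ such that $\alpha_l(0)=\alpha_l$. Also $r(u)=\alpha_p^{1/p}|u|$ and, up to a constant,
\[
u\,\partial_uP=\sum_{k=1}^pu^k\big(k2^{1-k}\alpha_k+O(u)\big)T_k .
\]
Let $\Omega$ be the component of $\{u\in\C\,;\,P(u)\in\OO\}$ containing $\R$. By Lemma~\ref{lem_lower}, the function
\[
f_m(u):=\frac{u^{1-m}B_{m0}(u)}{\alpha_p^{m/p}w_m}
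\]
is holomorphic on $\Omega$, and $f_m(0)\geq C^{-1}m^{-C}$ for every $m\geq1$. Proposition~\ref{prop_upper} gives $|f_m|\leq e^{Cm^\gamma}$ on compact subsets of $\Omega\setminus\{0\}$, and the maximum principle extends this bound to a neighbourhood of $0$. Each $f_m$ has isolated zeros, so Lemma~\ref{lem_cartan} yields \cond3 for almost every $u_*$.

\medskip
\textit{Second step: construction of $\QQ$.} Fix $u_*\neq0$ and write $P=P(u_*)$. The map $\mu_q\mapsto P$ is an affine bijection, and
\[
u_*\partial_uP(u_*)=q\,(P+F),\qquad F:=V+\sum_{l<q}\Big(\frac lq-1\Big)u_*^l\mu_l ,
\]
where $F$ does not depend on $\mu_q$. Let $d$ be the degree of $F$, with $d=0$ if $F$ is constant. Set $b_{mj}(P):=((P+F)\vp_j(P),\vp_m(P))$, so that $B_{mj}=q\,b_{mj}/u_*$. We show that \cond1--\cond3 hold for almost every real $P$.

Condition \cond2 holds at $P=0$, hence almost everywhere by analyticity.

Next, let $m>j$. We claim that $b_{mj}\not\equiv0$ if $m=j+1$ or $d\geq1$. Otherwise, differentiating at $P=-F$, we find that $M_0,\dots,M_p$ vanish at this point. If $d=0$ and $m=j+1$, this contradicts $(xe_j,e_{j+1})\neq0$. If $d\geq1$, relation~\eqref{rec} expresses $M_{k+d}$ through the preceding moments for each $k\geq1$. Then all $M_k$ vanish and $\vp_j\vp_m=0$, which is impossible since eigenfunctions have isolated zeros. This proves the claim, and \cond1 holds almost everywhere.

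For \cond3, we write $P=\sum_{l=1}^ps^l\alpha_lx^l$ with $\alpha_p=\pm1$ fixed. The variables $(s,\alpha_1,\dots,\alpha_{p-1})\in(0,\infty)\times\R^{p-1}$ are smooth coordinates on each of the two half-spaces of polynomials of degree $p$, and $r_*=s$. Let $\Omega\subset\C^p$ be the component of $\{P\in\OO\}$ which contains the connected set $\R^p\cup(\{0\}\times\C^{p-1})$. By Lemma~\ref{lem_lower},
\[
f_m:=s^{d-m}b_{m0}/w_m
\]
is holomorphic on $\Omega$. At $s=0$, the number $w_mf_m$ is a fixed nonzero multiple of $y_d$ if $d\geq1$, and it equals $\sum_{k=1}^p2^{1-k}\alpha_ky_k$ if $d=0$.

Choose $\omega$ with $\omega^p=\alpha_p$, and let $z_0:=(0,\omega,\dots,\omega^{p-1})$. Parts (a) and (b) of Lemma~\ref{lem_lower} give $|f_m(z_0)|\geq C^{-1}m^{-C}$ for $m\geq\max\{d,1\}$. For $1\leq m<d$, the claim above shows that $f_m\not\equiv0$. The upper bound required in Lemma~\ref{lem_cartan} follows from Proposition~\ref{prop_upper} and the maximum principle in $s$. Hence \cond3 holds almost everywhere.

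We define $\QQ$ as the set of $\mu_q$ of degree exactly $p$ for which \cond1--\cond3 hold at every nonzero rational level. It has full measure.

\medskip
\textit{Third step: conclusion.} Assertion (i) of Theorem~\ref{th_ampl} follows from Proposition~\ref{prop_inv}, applied with any $R>\max\{\RR(\psi_0),r_I\}$. Assertion (ii) follows from Theorem~\ref{th_partial} and the first two steps. Under \hyp1, we have $r_{[-M,M]}=\alpha_p^{1/p}M$, $\RR(e_k)=0$ and $\RR(\psi_f)=(p\,\sigma(\psi_f))^{2/p}$, so (i) and (ii) imply (iii).

Proposition~\ref{prop_inv}, together with Lemma~\ref{lem_entire} for the potentials $-P(u(0))$ and $-P(u(T))$, shows that every $C^2$ control preserves $\Sph\cap\EE_p$. Under either hypothesis the function $r$ is unbounded. Thus (ii), with $I$ large enough, applies to any two states of $\Sph\cap\EE_p$. This proves Theorem~\ref{th_set}.
\end{proof}

\end{document}
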